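# Quantum Private Linear Transformation: The Individual Privacy Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** In single-server Private Linear Transformation with individual privacy, a user obtains $L$ linear combinations of $D$ out of $K$ messages, and the server must not learn whether any given message is involved. We ask how far quantum communication can improve the download rate. We allow interaction and prior entanglement, and require privacy against a server that runs the protocol on a superposition of datasets. For fixed $K,D,L$ and coefficient field, as the message length grows, we prove that the quantum capacity is exactly twice the classical capacity. This holds for every permitted error probability below one, even where the classical capacity has no known closed form. For short messages the gain can be exponential. With one-symbol messages over $\mathbb F_3$, $L=1$, and an integer $k=K/(K-D)$, we give an exactly private quantum protocol with error probability $1/3$ that downloads $O(\log k\log\log k)$ qubits. Every classical protocol with the same guarantees downloads $\Omega(\sqrt k)$ bits. We also show that no exactly private zero-error protocol has rate above $2D/K$, at any message length.

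## I. Introduction

This paper concerns the limits of quantum protocols for single-server *Private Linear Transformation with Individual Privacy (IPLT)*. A server holds $K$ messages, and a user wants $L$ linear combinations of $D$ of them, with coefficients that generate a Maximum Distance Separable (MDS) code. For each message, the server's view must be independent of whether that message is among the $D$.

Individual privacy was introduced for Private Information Retrieval (PIR) in [3] and for linear computation in [4]. Esmati, Heidarzadeh, and Sprintson [1] formulated IPLT and proved that a zero-error classical protocol has rate at most
$$\Big(\Big\lfloor \frac KD\Big\rfloor+\min\Big\{1,\frac RL\Big\}\Big)^{-1},\qquad R\triangleq K \bmod D. \tag{1}$$
Their protocol meets (1) when $R\le L$ or $R\mid D$, under conditions on the field and the coefficients that are spelled out in [2].

The special case $D=L=1$ is PIR, whose single-server quantum version is well understood. Nayak [5] and Baumeler and Broadbent [6] showed that linear communication is necessary. Aharonov et al. [7] showed that the server must send about half a qubit per stored bit, even with prior entanglement. This matches superdense coding [8]. The sublinear protocols of [9], [10] are private only if the server does not use a superposition of datasets (see [7]).

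Those lower bounds use the fact that all demands leave the server in the same state. The user can then switch from one demand to another and decode them in turn. Under individual privacy, only certain *mixtures* of demands leave the server in the same state, so a switch leads to a fresh random demand. The classical converse, on the other hand, fixes a query and selects demands that its answer must serve simultaneously. A quantum query cannot be fixed in this way. This raises two questions: (i) do the classical converse bounds survive, up to the factor of two? (ii) does the answer depend on the length of the messages?

### A. Main Contributions

For long messages, we prove that the quantum capacity is exactly twice the classical capacity, for all fixed parameters. The proof extracts a classical linear scheme from an arbitrary interactive quantum protocol. It therefore transfers every bound on the classical capacity, including (1), without evaluating that capacity. The main tool is a lemma that replaces finitely many measurements by almost commuting list decoders, with a list size that depends on neither the dimension nor the number of outcomes.

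For short messages, we show that this conclusion can fail by an exponential margin. The example has one-symbol ternary messages, error probability $1/3$, and $R\mid D$. It uses one round and is private against every server strategy. Over $\mathbb F_4$, the same construction gives an exponential gap with zero error if the user wants only one of the two bits of the demand.

We also prove a converse that holds at every message length for exactly private protocols. At zero error it bounds the rate by $2D/K$.

## II. Problem Setup

Bold symbols denote random variables, and $\log$ is to base two. For operators, $\|\cdot\|$ is the operator norm and $\le$ is the positive semidefinite order. The standard facts of quantum information that we use can be found in [11].

Fix a finite field $\mathbb F_p$ and integers $1\le L\le D\le K$ for which an $L\times D$ MDS matrix over $\mathbb F_p$ exists. The messages $\mathbf X_1,\dots,\mathbf X_K$ are independent and uniform over $\mathbb F_q$, where $q=p^N$. We call $N$ the *message length* and put $\theta\triangleq\log q$.

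A *demand* is a pair $u=(W,V)$, where $W$ is a $D$-subset of $\{1,\dots,K\}$ and $V$ is an $L\times D$ MDS matrix over $\mathbb F_p$. Its value on a dataset $x$ is $u(x)\triangleq Vx_W$. We write $i\in u$ for $i\in W$. Let $\mathcal C_u\subseteq\mathbb F_p^K$ be the row space of $V$, extended by zeros outside $W$. Let $\mathscr U$ be the set of demands and $n\triangleq|\mathscr U|$.

As in [1], the user's demand $\mathbf u=(\mathbf W,\mathbf V)$ is uniform on $\mathscr U$ and independent of $\mathbf X$. The user outputs an estimate $\hat{\mathbf Z}$ of $\mathbf Z\triangleq\mathbf u(\mathbf X)$, and the *error probability* is $\Pr(\hat{\mathbf Z}\ne\mathbf Z)$.

**Classical protocols.** The user sends a randomized query $\mathbf Q$, and receives an answer $\mathbf A$ that is a function of $(\mathbf Q,\mathbf X)$. The *download cost* is $\Delta\triangleq H(\mathbf A)$. The *leakage* is the maximum over $i$ of the total variation distance between the law of $\mathbf Q$ and its law given $i\in\mathbf u$. The model of [1] is the case of zero error and zero leakage.

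**Quantum protocols.** The parties may start with a shared pure state that is independent of their inputs. They exchange finite-dimensional registers for finitely many rounds. The download cost is $\Delta\triangleq\sum_t H(A_t)$, where $A_t$ is the $t$th register sent by the server and $H$ is the von Neumann entropy of its state averaged over the inputs. Thus $\Delta$ is at most the number of qubits downloaded. As in [1], the upload is not charged.

To define privacy, consider the *coherent execution*. Each party replaces its operations by isometries and keeps all ancillas. Each input is held in a register that is used only as a control and is prepared in uniform superposition. The final state has the form
$$\Psi=q^{-K/2}\sum_x|x\rangle\otimes\psi_x,\qquad \psi_x\in B\otimes E,$$
where $B$ consists of the user's registers, and the server holds the dataset register and $E$. Let $\tau$ be the server's reduced state, and let $\tau_i$ be its reduced state given $i\in\mathbf u$. The leakage is $\max_i\frac12\|\tau_i-\tau\|_1$.

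The server can perform its half of this execution without being detected. This is the input purification attack of [6], [7], and our converses assume privacy against this attack only. A classical protocol is a special case, and its leakage in the quantum sense is at most its classical leakage.

**Capacity.** The *rate* of a protocol is $L\theta/\Delta$. Let $0\le\epsilon<1$. Consider sequences of protocols with $N\to\infty$, leakage tending to zero, and error probability with limit superior at most $\epsilon$. The capacity is the supremum of the limit inferior of the rate over such sequences. We denote it by $\mathsf C_{\rm c}(\epsilon)$ for classical protocols and by $\mathsf C_{\rm q}(\epsilon)$ for quantum protocols.

**Subspace schemes.** A *subspace scheme* is a joint distribution of the uniform demand $\mathbf u$ and a random subspace $\boldsymbol{\mathcal C}\subseteq\mathbb F_p^K$. Its error is $\Pr(\mathcal C_{\mathbf u}\not\subseteq\boldsymbol{\mathcal C})$, its leakage is that of $\boldsymbol{\mathcal C}$ regarded as a query, and its cost is $\mathbb E\dim\boldsymbol{\mathcal C}$. These distributions form a polytope that does not depend on $N$. Let $\rho(\epsilon)$ be the least cost of a subspace scheme with zero leakage and error at most $\epsilon$. It satisfies $(1-\epsilon)L\le\rho(\epsilon)\le K$.

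## III. Necessary Conditions for Quantum IPLT Protocols

Let $P_{u,z}$ be the projection on $B$ onto the event that the demand register holds $u$ and the output register holds $z$. Put
$$P_u\triangleq\sum_zP_{u,z},\qquad \Psi_i\triangleq\sqrt{K/D}\,\sum_{u\ni i}P_u\Psi .$$
Since $\|P_u\psi_x\|^2=1/n$ for all $u$ and $x$, the vector $\Psi_i$ has unit norm.

**Lemma 1.** *If the leakage is $\delta$, then for every $i$ there is a unitary $T_i$ on $B$ with $\|\Psi-T_i\Psi_i\|\le\sqrt{2\delta}$.*

*Proof:* The vectors $\Psi$ and $\Psi_i$ purify $\tau$ and $\tau_i$. By the Fuchs–van de Graaf inequality and Uhlmann's theorem, some unitary $T_i$ on $B$ satisfies $\langle\Psi|T_i\Psi_i\rangle\ge1-\delta$. ∎

Let $\sigma_{XB}$ be the state obtained from $\Psi$ by measuring the dataset register and discarding $E$. The quantity $I(\mathbf X;B)$ refers to this state. The next bound is standard (cf. [12]).

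**Lemma 2.** *Every quantum protocol satisfies $I(\mathbf X;B)\le2\Delta$. Every classical protocol satisfies $I(\mathbf X;B)\le\Delta$.*

*Proof:* The information between $\mathbf X$ and the user's registers $B'$ starts at zero. It does not increase when either party acts locally or when the user sends a register. Receiving $A_t$ increases it by
$$H(A_t|B')-H(A_t|\mathbf XB')\le2H(A_t).$$
If $A_t$ is classical, then $H(A_t|\mathbf XB')\ge0$, so the increase is at most $H(A_t)$. ∎

## IV. Main Results

**Theorem 1 (long messages).** *For all fixed $p,K,D,L$ and all $0\le\epsilon<1$,*
$$\mathsf C_{\rm q}(\epsilon)=2\,\mathsf C_{\rm c}(\epsilon)=\frac{2L}{\rho(\epsilon)}.$$
*Both capacities are achieved by one-round protocols with zero leakage, error probability at most $\epsilon$, and no prior entanglement.*

**Theorem 2 (short messages).** *Let $p=3$, $L=1$, $K=kR$, and $D=(k-1)R$, where $k\ge3$ and $R\ge1$ are integers.*

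1. *For $N=1$, there is a one-round quantum protocol, without prior entanglement, that has zero leakage and error probability $1/3$. It downloads at most $\lceil(h+1)\log h\rceil$ qubits, where $h=3\lceil12\ln k\rceil$.*
2. *For $N=1$, every classical protocol with zero leakage and error probability at most $1/3$ has $\Delta\ge\sqrt k/51$.*
3. *For long messages, $\mathsf C_{\rm q}(1/3)\le5/\sqrt k$.*

**Theorem 3 (all lengths).** *For every $N$, a quantum protocol with zero leakage and error probability $\epsilon$ satisfies*
$$\Delta\ge\frac K{2D}\big((1-\epsilon)L\theta-H_2(\epsilon)\big),$$
*where $H_2$ is the binary entropy function. In particular, if $\epsilon=0$, the rate is at most $2D/K$.*

The converse parts are proved in Section V and the achievability parts in Section VI.

**Remark 1.** The quantity $\mathsf C_{\rm c}(0)$ is the supremum over $N$ of the capacity defined in [1]. To see this, take a classical protocol with zero error and zero leakage. Let $\boldsymbol{\mathcal C}$ be the sum of the spaces $\mathcal C_u$ over the demands that have positive probability given $\mathbf Q$. This is a subspace scheme with zero error and zero leakage. The answer determines the values of all these demands, so $H(\mathbf A)\ge\theta\,\mathbb E\dim\boldsymbol{\mathcal C}\ge\theta\rho(0)$. Theorem 1 supplies matching protocols as $N\to\infty$. Consequently,
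$$\mathsf C_{\rm q}(0)\le2\Big(\Big\lfloor \frac KD\Big\rfloor+\min\Big\{1,\frac RL\Big\}\Big)^{-1},$$
with equality whenever (1) is tight classically. For $D\mid K$, this bound is tight and agrees with Theorem 3.

**Remark 2.** In Theorem 2, one symbol can be obtained with $O(\log k\log\log k)$ qubits, whereas long messages cost $\Omega(\sqrt k)$ qubits *per symbol*. So the limit $N\to\infty$ in Theorem 1 cannot be removed. The convergence given by our proof is very slow, because the list size in Lemma 3 is a tower of exponentials.

**Remark 3.** A blind guess of a ternary demand has error probability $2/3$. We do not know how to reduce the error in Theorem 2 below $1/3$, since our privacy proof does not cover repetitions with the same demand. Remark 4 gives a zero-error separation for one bit of the demand. Whether an exponential gain is possible at zero error for the whole demand remains open.

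## V. Proof of Converse

### A. Almost Commuting List Decoders

The following lemma was suggested by the quasicentral approximate units of operator algebra [13]. Our proof is direct. A related difficulty with noncommuting tests arises in simultaneous decoding, where it is handled by Sen's tilting method (see [14]).

**Lemma 3.** *For all integers $n,m\ge1$ and all $0<\eta<1$, there is a number $\ell=\ell(n,m,\eta)\ge1$ with the following property. Let $F_1,\dots,F_m$ be Hermitian operators of norm at most one on a finite-dimensional Hilbert space. For each $u\in\{1,\dots,n\}$, let $(P_{u,z})_z$ be a finite family of mutually orthogonal projections on that space. Then there are operators $0\le M_{u,z}\le\mathrm{Id}$ such that, for all $u$ and $z$:*

*(a) $\sum_{z'} M_{u,z'}\le\ell\,\mathrm{Id}$;*

*(b) $M_{u,z}\ge(1-\eta)P_{u,z}$;*

*(c) $\|[M_{u,z},F_j]\|\le\eta$ for all $j$, and $\|[M_{u,z},M_{v,y}]\|\le\eta$ for all $v\ne u$ and all $y$.*

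*Proof:* We treat $u=1,\dots,n$ in order. Suppose that the operators for each $v<u$ have been constructed and satisfy $\sum_yM_{v,y}\le\ell_v\mathrm{Id}$, where $\ell_v$ depends only on $v,m,\eta$. Let $\mathscr F$ be the list of all $F_j$ and all $M_{v,y}$ with $v<u$. Put $b\triangleq m+\sum_{v<u}\ell_v$. Since $M_{v,y}^2\le M_{v,y}$, we have $\sum_{F\in\mathscr F}F^2\le b\,\mathrm{Id}$. Define
$$\Phi(Y)\triangleq\frac1{2b}\sum_{F\in\mathscr F}FYF,\qquad \Sigma_z\triangleq\frac12\sum_{t\ge0}\Phi^t(P_{u,z}).$$
The map $\Phi$ preserves positivity, and $\Phi(\mathrm{Id})\le\frac12\mathrm{Id}$. So the series converges. With $c\triangleq\sqrt{2b}$, for every $F\in\mathscr F$,
$$\sum_z\Sigma_z\le\mathrm{Id},\qquad \Sigma_z\ge\tfrac12P_{u,z},\qquad F\Sigma_zF\le c^2\Phi(\Sigma_z)\le c^2\Sigma_z. \tag{2}$$
Define $\ell_u$ by $\ln(1+\ell_u)=2c/\eta$, and set
$$Y_z\triangleq\mathrm{Id}+\ell_u\Sigma_z,\qquad M_{u,z}\triangleq\frac{\ln Y_z}{\ln(1+\ell_u)}.$$
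Then $0\le M_{u,z}\le\mathrm{Id}$ and $M_{u,z}\le\ell_u\Sigma_z$. This gives (a) with $\ell\triangleq\max_u\ell_u$. The logarithm is operator monotone, so (2) gives
$$\ln Y_z\ge\ln(1+\ell_u/2)\,P_{u,z}\ge\big(\ln(1+\ell_u)-\ln2\big)P_{u,z},$$
and (b) follows.

For (c), let $F\in\mathscr F$. By (2) and $F^2\le\mathrm{Id}$, we have $FY_zF\le c^2Y_z$, that is, $\|Y_z^{1/2}FY_z^{-1/2}\|\le c$. Expanding the exponential gives $\|Y_z^{1/2}e^{\mathrm isF}Y_z^{-1/2}\|\le e^{c|s|}$ for real $s$. Equivalently,
$$e^{-\mathrm isF}Y_ze^{\mathrm isF}\le e^{2c|s|}Y_z.$$
Taking logarithms,
$$e^{-\mathrm isF}(\ln Y_z)e^{\mathrm isF}-\ln Y_z\le2c|s|\,\mathrm{Id}.$$
Divide by $|s|$ and let $s\to0$ from each side. We obtain $\pm\mathrm i[\ln Y_z,F]\le2c\,\mathrm{Id}$, and hence $\|[M_{u,z},F]\|\le\eta$. The commutators with $v>u$ are handled at step $v$. ∎

### B. Converse for Theorem 1

In this subsection, the constants in $O(\cdot)$ depend only on $p,K,D,L$.

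**Lemma 4.** *For every $0<\eta<1$ there is a number $\beta$, depending only on $\eta,p,K,D,L$, with the following property. Every quantum protocol with error probability $\epsilon$ and leakage $\delta$ yields a subspace scheme whose error is at most $\epsilon+O(\sqrt\eta)$, whose leakage is $O(\eta+\sqrt\delta)$, and whose cost is at most*
$$\frac{I(\mathbf X;B)+\beta}{\theta}+O(\eta).$$

*Proof:* Number the demands $1,\dots,n$. Apply Lemma 3 on $B$ to the projections $P_{u,z}$. As the $F_j$, take the $n+2K$ operators $P_u$, $(T_i+T_i^\dagger)/2$, and $(T_i-T_i^\dagger)/(2\mathrm i)$, with $T_i$ from Lemma 1. For a dataset $x$, put
$$\Lambda^x_{u,1}\triangleq\sin\big(\tfrac\pi2M_{u,u(x)}\big),\qquad\Lambda^x_{u,0}\triangleq\cos\big(\tfrac\pi2M_{u,u(x)}\big).$$
For a set $\mathcal S\subseteq\mathscr U$ with indicator vector $(s_1,\dots,s_n)$, put
$$\Gamma^x_{\mathcal S}\triangleq\Lambda^x_{n,s_n}\cdots\Lambda^x_{1,s_1},\qquad G^x_{\mathcal S}\triangleq(\Gamma^x_{\mathcal S})^\dagger\Gamma^x_{\mathcal S},\qquad G_{\mathcal S}\triangleq\sum_x|x\rangle\langle x|\otimes G^x_{\mathcal S}.$$
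Since $\sin^2+\cos^2=1$, the operators $G_{\mathcal S}$ sum to the identity and form a measurement. (For joint measurements of almost commuting operators, compare [15].) Informally, it tests for each demand whether the correct value is on the user's list. It is used only in the analysis.

For Hermitian $M$ and any $F$, we have $\|[e^{\mathrm isM},F]\|\le|s|\,\|[M,F]\|$. By (c), it follows that
$$\|[\Lambda^x_{u,s},\Lambda^x_{v,s'}]\|=O(\eta)\ \ (u\ne v),\qquad\|[G_{\mathcal S},P_u]\|=O(\eta),\qquad\|[G_{\mathcal S},T_i]\|=O(\eta). \tag{3}$$
Define the probability distributions
$$\mu(\mathcal S)\triangleq\langle\Psi|G_{\mathcal S}|\Psi\rangle,\qquad\nu(u,\mathcal S)\triangleq\langle\Psi|P_uG_{\mathcal S}P_u|\Psi\rangle .$$
Under $\nu$, the demand is uniform. Our subspace scheme draws $(u,\mathcal S)$ from $\nu$ and outputs $\sum_{v\in\mathcal S}\mathcal C_v$. Let $r(\mathcal S)$ be the dimension of this space.

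*Leakage.* By (3), $\|P_uG_{\mathcal S}P_v\|=O(\eta)$ for $u\ne v$. Therefore
$$\nu(\mathcal S)=\mu(\mathcal S)+O(\eta). \tag{4}$$
Using the same estimate, then (3), and then Lemma 1,
$$
\begin{aligned}
\nu(\mathcal S\mid i\in u)&=\langle\Psi_i|G_{\mathcal S}|\Psi_i\rangle+O(\eta)\\
&=\langle T_i\Psi_i|G_{\mathcal S}|T_i\Psi_i\rangle+O(\eta)\\
&=\mu(\mathcal S)+O(\eta+\sqrt\delta).
\end{aligned}
$$
There are $2^n$ sets $\mathcal S$, and the subspace is a function of $\mathcal S$. So the leakage is $O(\eta+\sqrt\delta)$.

*Error.* An error can occur only if $u\notin\mathcal S$. In that case, use (3) to move the factor $\Lambda^x_{u,0}$ to the right end of $\Gamma^x_{\mathcal S}$. Summing over the other indicators gives $\sum_{\mathcal S\not\ni u}G^x_{\mathcal S}=(\Lambda^x_{u,0})^2+O(\eta)$ in operator norm. Hence
$$\nu(u\notin\mathcal S)=\mathbb E_x\sum_u\|\Lambda^x_{u,0}P_u\psi_x\|^2+O(\eta).$$
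On $[0,1]$ we have $\cos^2(\pi t/2)\le2(1-t)$. So (b) gives $\|\Lambda^x_{u,0}P_{u,u(x)}\|^2\le2\eta$, and
$$\|\Lambda^x_{u,0}P_u\psi_x\|\le\sqrt{2\eta}+\|(P_u-P_{u,u(x)})\psi_x\|.$$
Since $\mathbb E_x\sum_u\|(P_u-P_{u,u(x)})\psi_x\|^2=\epsilon$, the error is at most $\epsilon+O(\sqrt\eta)$.

*Cost.* We first show that
$$\mathbb E_xG^x_{\mathcal S}\le(8\ell)^nq^{-r(\mathcal S)}\,\mathrm{Id}. \tag{5}$$
Fix $\mathcal S$. Let $J_{u,z}\triangleq\sin(\frac\pi2M_{u,z})$ for $u\in\mathcal S$, and $J_{u,z}\triangleq\mathrm{Id}-\cos(\frac\pi2M_{u,z})$ for $u\notin\mathcal S$. In both cases $J_{u,z}^2\le2M_{u,z}$, so (a) gives $\sum_zJ_{u,z}^2\le2\ell\,\mathrm{Id}$. Expanding the cosine factors,
$$\Gamma^x_{\mathcal S}=\sum_{\mathcal S'\supseteq\mathcal S}\pm\,\Pi^x_{\mathcal S'},$$
where $\Pi^x_{\mathcal S'}$ is the ordered product of the $J_{u,u(x)}$ over $u\in\mathcal S'$.

This product depends on $x$ only through the tuple $(u(x))_{u\in\mathcal S'}$. For uniform $x$, the tuple takes each value with probability at most $q^{-r(\mathcal S')}\le q^{-r(\mathcal S)}$. Summing over all tuples, starting from the innermost factor, gives
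$$\mathbb E_x(\Pi^x_{\mathcal S'})^\dagger\Pi^x_{\mathcal S'}\le(2\ell)^nq^{-r(\mathcal S)}\,\mathrm{Id}.$$
There are at most $2^n$ sets $\mathcal S'$. By the Cauchy–Schwarz inequality, $G^x_{\mathcal S}\le2^n\sum_{\mathcal S'}(\Pi^x_{\mathcal S'})^\dagger\Pi^x_{\mathcal S'}$. This proves (5).

Now apply the measurement $(G_{\mathcal S})$ to $\sigma_{XB}$ and to $\sigma_X\otimes\sigma_B$. The first outcome distribution is $\mu$. By (5), the second, $\mu_0$, satisfies $\mu_0(\mathcal S)\le(8\ell)^nq^{-r(\mathcal S)}$. Data processing for relative entropy, together with $H(\mu)\le n$, gives
$$I(\mathbf X;B)\ge\sum_{\mathcal S}\mu(\mathcal S)\log\frac{\mu(\mathcal S)}{\mu_0(\mathcal S)}\ge\theta\sum_{\mathcal S}\mu(\mathcal S)r(\mathcal S)-n\log(16\ell).$$
By (4), the cost bound holds with $\beta\triangleq n\log(16\ell)$. ∎

To finish the converse, consider a sequence of quantum protocols as in the definition of $\mathsf C_{\rm q}(\epsilon)$, whose rate has limit inferior at least $\mathcal R>0$. Fix $\eta$, apply Lemmas 2 and 4, and let $N\to\infty$. Then $\beta/\theta\to0$. By compactness, there is a subspace scheme with error at most $\epsilon+O(\sqrt\eta)$, leakage $O(\eta)$, and cost at most $2L/\mathcal R+O(\eta)$.

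Letting $\eta\to0$ and using compactness again gives $\rho(\epsilon)\le2L/\mathcal R$. For classical protocols, Lemma 2 gives $\rho(\epsilon)\le L/\mathcal R$ in the same way. Thus $\mathsf C_{\rm q}(\epsilon)\le2L/\rho(\epsilon)$ and $\mathsf C_{\rm c}(\epsilon)\le L/\rho(\epsilon)$.

### C. Converse for Theorem 2

Here $p=3$, $L=1$, $K=kR$, and $D=K-R$. The next lemma uses the standard polynomial rank argument (cf. [16]).

**Lemma 5.** *Suppose that a random demand, with any distribution, omits each index with probability $1/k$. Let $\mathcal C\subseteq\mathbb F_3^K$ be a subspace of dimension $d$, and let $\gamma$ be the probability that $\mathcal C_{\mathbf u}\subseteq\mathcal C$. Then $d\ge\gamma\sqrt{k/2}$.*

*Proof:* If $d=0$, then $\gamma=0$, so assume $d\ge1$. Let $\mathcal C'$ be spanned by the all-one vector and the coordinatewise products of pairs of basis vectors of $\mathcal C$. Then $\dim\mathcal C'\le1+d(d+1)/2\le2d^2$. So there is a set of at most $2d^2$ coordinates on which no nonzero vector of $\mathcal C'$ vanishes identically.

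If $v\in\mathcal C$ has support $W$, then $(1-v_i^2)_i\in\mathcal C'$ is the indicator vector of the complement of $W$. Hence a demand with $\mathcal C_u\subseteq\mathcal C$ omits one of the chosen coordinates. A union bound gives $\gamma\le2d^2/k$, and the claim follows from $\sqrt\gamma\ge\gamma$. ∎

For part 2, fix a query $Q$. Call $u$ *good* if, for this query, some function of the answer equals $u(\mathbf X)$ with probability at least $1/2$. Let $d_Q$ be the dimension of the sum of the spaces $\mathcal C_u$ over good $u$. Let $\gamma_Q$ be the probability, given $Q$, that $\mathbf u$ is good.

Choose $d_Q$ good demands with linearly independent coefficient vectors. Their values are independent and uniform. By Fano's inequality, each has conditional entropy at most $3/2$ given the answer. Therefore
$$H(\mathbf A\mid\mathbf Q=Q)\ge d_Q\big(\log3-\tfrac32\big)\ge\frac{d_Q}{12}\ge\frac{\gamma_Q}{12}\sqrt{k/2}.$$
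The last step is Lemma 5, which applies to the posterior distribution because the leakage is zero. Given $Q$, the user succeeds with probability at most $\gamma_Q+(1-\gamma_Q)/2$. An overall success probability of at least $2/3$ thus forces $\mathbb E\gamma_{\mathbf Q}\ge1/3$. Hence $H(\mathbf A)\ge\sqrt{k/2}/36\ge\sqrt k/51$.

For part 3, take a subspace scheme with zero leakage and error at most $1/3$. Apply Lemma 5 conditionally on each value of $\boldsymbol{\mathcal C}$ and average. This gives $\rho(1/3)\ge\frac23\sqrt{k/2}$. By Theorem 1, $\mathsf C_{\rm q}(1/3)\le3\sqrt{2/k}\le5/\sqrt k$.

### D. Proof of Theorem 3

We adapt the chain-rule argument of [5]. With zero leakage, Lemma 1 gives $T_i^\dagger\Psi=\Psi_i$. Suppose that we apply $T_i^\dagger$ to $B$ and read the demand and output registers. Jointly with $\mathbf X$, the result is distributed as $(\mathbf u,\hat{\mathbf Z})$ given $i\in\mathbf u$. Write $I_u$ and $H_u$ for quantities conditioned on $\mathbf u=u$, and $\mathbf X_{<i}$ for the first $i-1$ messages. By data processing,
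$$I(\mathbf X_i;B\mid\mathbf X_{<i})\ge\frac K{Dn}\sum_{u\ni i}I_u(\mathbf X_i;\hat{\mathbf Z}\mid\mathbf X_{<i}). \tag{6}$$
For fixed $u$, the chain rule gives
$$I_u(\mathbf X_i;\hat{\mathbf Z}\mid\mathbf X_{<i})\ge I_u(\mathbf X_i;\mathbf Z\mid\mathbf X_{<i})-I_u(\mathbf X_i;\mathbf Z\mid\mathbf X_{<i},\hat{\mathbf Z}).$$
Sum this over $i\in u$. The first terms on the right add up to $I_u(\mathbf X;\mathbf Z)=L\theta$, because the corresponding terms for $i\notin u$ vanish. The second terms add up to at most $H_u(\mathbf Z\mid\hat{\mathbf Z})$. Summing (6) over all $i$ and using Lemma 2 therefore gives
$$2\Delta\ge I(\mathbf X;B)\ge\frac KD\big(L\theta-H(\mathbf Z\mid\hat{\mathbf Z},\mathbf u)\big).$$
Fano's inequality bounds the last entropy by $H_2(\epsilon)+\epsilon L\theta$. ∎

## VI. Achievability Schemes

### A. Long Messages

Take a subspace scheme that attains $\rho(\epsilon)$. The user samples $\boldsymbol{\mathcal C}$ given its demand and sends it. The server returns the product of a fixed generator matrix of $\boldsymbol{\mathcal C}$ with $\mathbf X$. The leakage is zero, and the user recovers $\mathbf Z$ whenever $\mathcal C_{\mathbf u}\subseteq\boldsymbol{\mathcal C}$. Moreover, $H(\mathbf A)\le\theta\rho(\epsilon)+\log(K+1)$.

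In the quantum version, the user also sends one half of each of $\lceil KN/2\rceil$ maximally entangled pairs of $p$-dimensional systems. These halves are independent of the demand. If $\dim\boldsymbol{\mathcal C}=d$, the classical answer consists of $Nd$ symbols of $\mathbb F_p$. The server encodes them into $\lceil Nd/2\rceil$ of the halves by superdense coding [8], and returns these, padded to a common length with a fixed pure state. The answer is a mixture, over $d$, of states of rank at most $p^{\lceil Nd/2\rceil}$. Hence
$$\Delta\le\tfrac12\theta\rho(\epsilon)+\log p+\log(K+1).$$
Letting $N\to\infty$ completes the proof of Theorem 1.

### B. Short Messages

We now prove part 1 of Theorem 2. The protocol uses a two-branch phase query, as in Kerenidis and de Wolf [17], and a code with nearly balanced distances, as in quantum fingerprinting [18]. We combine them through a rounding map that is nonlinear over $\mathbb F_3$.

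Let $h=3\lceil12\ln k\rceil$. Fix words $c_1,\dots,c_k\in\{0,1\}^h$ whose pairwise Hamming distances lie in $[h/3,2h/3]$. Such words exist. By Hoeffding's inequality, a pair of uniformly random words violates the condition with probability at most $2e^{-h/18}\le2/k^2$, and there are fewer than $k^2/2$ pairs.

Let $\Omega\triangleq\mathbb Z_h^{h+1}$. For $b=(b_0,\dots,b_h)\in\Omega$ and $1\le l\le k$, define
$$f_l(b)\triangleq\Big(b_0+\sum_{t=1}^hc_{l,t}b_t\Big)\bmod h\ \in\{0,\dots,h-1\},\qquad g_l(b)\triangleq\Big\lfloor\frac{3f_l(b)}h\Big\rfloor\in\mathbb F_3 .$$
With $|c_j|$ denoting Hamming weight, let
$$s_j\triangleq\big(|c_j|,\,1-2c_{j,1},\dots,1-2c_{j,h}\big)\in\Omega.$$

**Lemma 6.** *For every $b\in\Omega$, we have $g_l(b+s_j)=g_l(b)$ if and only if $l=j$.*

*Proof:* The map $f_l$ is additive modulo $h$, and $f_l(s_j)$ is the Hamming distance between $c_l$ and $c_j$. This distance is zero if $l=j$ and lies in $[h/3,2h/3]$ otherwise. Two integers in the same third of $\{0,\dots,h-1\}$ differ by less than $h/3$. So their difference modulo $h$ is not in $[h/3,2h/3]$. ∎

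Write the demand as $Z=\sum_{i\in W}V_iX_i$ with $V_i\in\mathbb F_3\setminus\{0\}$, and let $\omega\triangleq e^{2\pi\mathrm i/3}$. The protocol has three steps.

**Step 1:** The user draws $j\in\{1,\dots,k\}$ and $a\in\Omega$ uniformly and independently. It draws an ordered partition $(\mathcal I_1,\dots,\mathcal I_k)$ of $\{1,\dots,K\}$ into $R$-sets, uniformly subject to $\mathcal I_j$ being the complement of $W$. It computes
$$e_l\triangleq g_l(a+s_j)-g_l(a),$$
which is nonzero exactly when $l\ne j$, by Lemma 6. For $l\ne j$ and $i\in\mathcal I_l$, it sets $\lambda_i\triangleq V_i/e_l$. For $i\in\mathcal I_j$, it draws the $\lambda_i$ independently and uniformly from $\mathbb F_3\setminus\{0\}$. The user prepares
$$\tfrac1{\sqrt2}\big(|0\rangle|a\rangle+|1\rangle|a+s_j\rangle\big)$$
and sends the second register, together with the partition and $\lambda$.

**Step 2:** The server computes $y_l\triangleq\sum_{i\in\mathcal I_l}\lambda_iX_i$ for each $l$. It applies the unitary
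$$|b\rangle\mapsto\omega^{\sum_lg_l(b)y_l}|b\rangle$$
to the register and returns it.

**Step 3:** Controlled on its qubit being $|1\rangle$, the user subtracts $s_j$ from the returned register. It then measures the qubit with the three operators $\frac23|\varphi_z\rangle\langle\varphi_z|$, $z\in\mathbb F_3$, where $\varphi_z\triangleq(|0\rangle+\omega^z|1\rangle)/\sqrt2$. It outputs the outcome.

**Lemma 7.** *The protocol has error probability $1/3$ and downloads $\lceil(h+1)\log h\rceil$ qubits. For each $i$, the state of the query is unchanged by conditioning on $i\in\mathbf W$. In particular, the leakage is zero, whatever the server does.*

*Proof:* The answer has dimension $h^{h+1}$. After the subtraction in Step 3, the returned register is $|a\rangle$ in both branches. The relative phase between the branches is $\omega$ raised to the power
$$\sum_le_ly_l=\sum_{l\ne j}\sum_{i\in\mathcal I_l}V_iX_i=Z.$$
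So the qubit is in the state $\varphi_Z$, up to a global phase. The three measurement operators sum to the identity, and the outcome equals $Z$ with probability $2/3$.

For privacy, fix $(j,a)$. Since $\mathbf W$ is uniform, the partition is uniform over all ordered partitions into $R$-sets. Since $\mathbf V$ is uniform and independent of $\mathbf W$, the vector $\lambda$ is uniform given the partition. Hence $j$, $a$, the partition, and $\lambda$ are mutually independent.

Given $j$, the partition, and $\lambda$, the transmitted register is therefore in the state
$$\mathbb E_a\,\tfrac12\big(|a\rangle\langle a|+|a+s_j\rangle\langle a+s_j|\big)=\mathrm{Id}/|\Omega| .$$
Finally, $i\in\mathbf W$ if and only if $i\notin\mathcal I_j$. For every partition and every $\lambda$, this event has probability $1-1/k=D/K$. Conditioning on it changes neither the classical part of the query nor the state of the register. ∎

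**Remark 4 (a zero-error separation).** Let $p=q=4$, keep $K,D,L$ as above, and suppose that the user wants only the bit $\mathrm{Tr}(Z)\in\mathbb F_2$. Identify the three values of $g_l$ with distinct elements of $\mathbb F_4$, draw the free $\lambda_i$ from $\mathbb F_4\setminus\{0\}$, and replace $\omega^{(\cdot)}$ by $(-1)^{\mathrm{Tr}(\cdot)}$. The download and the privacy proof are unchanged. The final qubit is $(|0\rangle+(-1)^{\mathrm{Tr}(Z)}|1\rangle)/\sqrt2$, so the user obtains the bit with certainty.

In contrast, a classical protocol for this task with zero error and zero leakage has $\Delta\ge\sqrt{k-1}$. To see this, fix a query. Among the coefficient vectors of the demands with positive posterior probability, choose a basis $v_1,\dots,v_d$ of their $\mathbb F_2$-span. The answer determines the $d$ independent uniform bits $\mathrm{Tr}(v_t\cdot\mathbf X)$, so its conditional entropy is at least $d$. For $v$ in this span, the indicator of its support is the coordinatewise cube $v\,v^2$. This vector lies in the $\mathbb F_4$-span of the $d^2$ coordinatewise products $v_t\,v_{t'}^2$. The union bound in the proof of Lemma 5 now gives $1\le(d^2+1)/k$.

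## VII. Examples

**Example 1 (long messages).** Let $K=20$, $D=8$, $L=1$, and $p=13$. Here $R=4$ divides $D$, and the protocol of [1] attains the bound (1), so $\mathsf C_{\rm c}(0)=1/3$. Theorem 3 bounds the quantum rate only by $4/5$. Theorem 1 gives the exact value $\mathsf C_{\rm q}(0)=2/3$. Thus the penalty for $D\nmid K$ found in [1] persists under quantum interaction, vanishing error, and vanishing leakage.

**Example 2 (short messages).** This instance is too small to save download, but it shows the mechanics of Section VI-B. Let $K=8$, $D=6$, and $k=4$. The words
$$c_1=000000,\quad c_2=110000,\quad c_3=101100,\quad c_4=011101$$
have pairwise distances in $[2,4]$, so we may use $h=6$. Suppose that the user wants
$$Z=X_1+2X_2+X_4+X_5+2X_7+X_8$$
over $\mathbb F_3$. It draws $j=2$, $a=(1,3,0,4,2,5,1)$, and the partition $(\{1,5\},\{3,6\},\{2,8\},\{4,7\})$. Then
$$(f_l(a))_l=(1,4,4,2),\qquad(f_l(a+s_2))_l=(3,4,1,0).$$
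Rounding gives $(0,2,2,1)$ and $(1,2,0,0)$, so $e=(1,0,1,2)$. With the random choices $\lambda_3=2$ and $\lambda_6=1$, the server computes
$$y_1=X_1+X_5,\quad y_2=2X_3+X_6,\quad y_3=2X_2+X_8,\quad y_4=2X_4+X_7.$$
The relative phase of the user's qubit is $\omega^{y_1+y_3+2y_4}=\omega^Z$. The server's view is independent of which of the four groups was cancelled.
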